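\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{klemma}{Key Lemma}
\newtheorem{observation}{Observation}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fb}{\mathbb{F}_2}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Sk}{\mathsf{S}_k}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\hel}{d_{\mathrm{H}}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\elin}{\mathsf{err}^{\mathrm{lin}}}
\newcommand{\emlp}{\mathsf{err}^{\mathrm{mlp}}}

\title{The approximation power of shallow\\ invariant graph networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant graph networks with one hidden layer are universal when their tensor order $k$ is unrestricted. Keriven and Peyr\'e left open how well they approximate when $k$ is bounded. We answer this question for Lipschitz functions of $n$-vertex graphs, and the answer depends heavily on the readout. For the edit distance, a small constant error requires order $\Theta(n)$ with a linear readout, and order $\Theta(\log^2 n)$ with a multilayer perceptron as readout. For the cut distance, the worst-case error is $\Theta(1/\sqrt{\log k})$ with a linear readout, and lies between $\Omega(k^{-1/2})$ and $k^{-1/4+o(1)}$ with a perceptron. The last bound comes from a polynomial inverse counting lemma: two graphons whose $k$-vertex samples are at total variation distance below $1/2$ are at cut distance at most $k^{-1/4+o(1)}$. The classical bound is $O(1/\sqrt{\log k})$.
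\end{abstract}

\section{Introduction}\label{sec:intro}
Invariant graph networks of order $k$ ($k$-IGNs) process a graph by permutation-equivariant linear layers on $k$th-order tensors, interleaved with pointwise activations \citep{maron2019invariant}. A tensor has $n^k$ entries per channel, so the order is their most expensive resource. At unrestricted depth, $k$-IGNs separate every pair of graphs that the $k$-dimensional Weisfeiler-Leman test ($k$-WL) separates \citep{maron2019provably}, and no other pair \citep{chen2020can,geerts2020expressive}. This also determines the functions that they approximate arbitrarily well \citep{azizian2021expressive}.

Depth is not needed for universality. A single hidden layer suffices, provided that the order may grow with the size of the graph \citep{keriven2019universal}; see also \citet{maron2019universality} and \citet{maehara2019simple}. We call such networks \emph{shallow}. In essence, they count $k$-vertex subgraphs and pass the counts to a readout. Graphlet kernels \citep{shervashidze2009efficient} and reconstruction networks \citep{cotta2021reconstruction} have the same form. Following \citet{maron2019universality}, \citet{keriven2019universal} pose the problem of characterising the approximation power when the order is bounded.

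A rate of approximation requires some regularity of the target. We consider targets that are Lipschitz for one of the two standard metrics on dense graphs, the edit distance and the cut distance. For the edit distance, the situation for \emph{deep} networks was clarified recently. \citet{dahan2026robust} show that WL of dimension $O(\varepsilon^{-1}\log n)$ separates graphs that are $\varepsilon n^2$ edits apart, and logarithmic dimension is necessary \citep{editdom2026}. Their upper bound does not extend to subgraph counts, which are weaker than WL. For the cut distance, which underlies the theory of transferability, universality at unbounded order is known \citep{maehara2019simple,herbst2025higher}. The best rate for subgraph counts that we know of is $O(1/\sqrt{\log k})$. It follows from the sampling and inverse counting lemmas of \citet{borgs2008convergent}, and asks for order $2^{O(1/\varepsilon^2)}$ to reach error $\varepsilon$.

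In this paper we determine the order that shallow networks need. We treat both the linear readout of \citet{keriven2019universal} and the multilayer perceptron (MLP) readout of \citet{maron2019provably}. The order that is necessary and sufficient for error $\varepsilon$ is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & linear readout & MLP readout\\
\hline
edit distance, small fixed $\varepsilon$ & $\Theta(n)$ & $\Theta(\log^2 n)$\\
cut distance, worst case over $n$ & $2^{\Theta(1/\varepsilon^2)}$ & $(1/\varepsilon)^{\Theta(1)}$\\
\hline
\end{tabular}
\end{center}
A non-linear readout thus lowers the order exponentially. For the edit distance, all further layers together only replace $\log^2 n$ by $\log n$. We do not determine the exponent in the last entry of the table. We show that it lies between $2$ and $4+o(1)$.

Two consequences do not mention networks. The first is an inverse counting lemma with a polynomial rate in place of the logarithmic one. The second concerns the $k$-deck of a graph, that is, the multiset of its induced $k$-vertex subgraphs up to isomorphism. For no $q<1$ does the $qn$-deck determine all large $n$-vertex graphs \citep{nydl1992finite}. We show that the $O(\varepsilon^{-3}\log^2 n)$-deck determines every graph up to $\varepsilon n^2$ edits, and that the dependence on $n$ is optimal.

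\paragraph{Structure of the paper.}
Section~\ref{sec:background} introduces the two distances and the networks. Section~\ref{sec:power} contains the main theorem and its proof. Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}
We write $[n]:=\{1,\ldots,n\}$. Graphs are simple and undirected, and $A_G$ is the adjacency matrix of $G$. For $\bar v\in[n]^k$, $G[\bar v]$ is the graph on $[k]$ in which $i$ and $j$ are adjacent when $v_i$ and $v_j$ are. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences, and $O(\cdot)$ hides absolute constants. We use $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

For distributions $\mu,\mu'$ on a finite set, $\tv(\mu,\mu')$ is the total variation distance and $\hel(\mu,\mu'):=\|\sqrt{\mu}-\sqrt{\mu'}\|$ is the Hellinger distance. We recall that $\tv^2\leq\hel^2\leq\mathrm{KL}$. By Cauchy-Schwarz, every real function $r$ satisfies
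\begin{equation}\label{eq:hel}
|\Eb_\mu r-\Eb_{\mu'}r|\leq\hel(\mu,\mu')\bigl(\|r\|_{L^2(\mu)}+\|r\|_{L^2(\mu')}\bigr).
\end{equation}

\subsection{Distances and samples}
The \emph{edit distance} of graphs $G$ and $H$ on $[n]$ is
$$
\delta_1(G,H):=\min_{\pi\in S_n}\frac{1}{n^2}\bigl|\{(u,v)\mid A_G(u,v)\neq A_H(\pi u,\pi v)\}\bigr|.
$$
A \emph{graphon} is a symmetric measurable function $U:\Omega^2\to[0,1]$ on a standard probability space $(\Omega,\mu)$. A graph is a graphon on $[n]$ with the uniform measure. The \emph{cut distance} between $U$ and a graphon $W$ on $(\Omega',\nu)$ is
$$
\delta_\square(U,W):=\inf_\gamma\sup_{u,v}\ \Eb\Bigl[u(x,y)\,v(x',y')\bigl(U(x,x')-W(y,y')\bigr)\Bigr].
$$
Here $\gamma$ ranges over couplings of $\mu$ and $\nu$, the pairs $(x,y)$ and $(x',y')$ are drawn independently from $\gamma$, and $u,v$ take values in $[-1,1]$. This is within a factor $4$ of the usual definition with indicator functions. Both distances are pseudometrics bounded by $1$. By \emph{Lipschitz} we always mean $1$-Lipschitz. A Lipschitz function $f$ on a subset of a pseudometric space extends to the whole space by $U\mapsto\inf_H(f(H)+\delta(U,H))$.

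The \emph{$k$-sample} of $U$ is the following random graph on $[k]$. Draw $x_1,\ldots,x_k$ independently from $\mu$, and then join each pair $i<j$ independently with probability $U(x_i,x_j)$. We denote its law by $\Sk(U)$. For a graph $G$, this is the law of $G[\bar v]$ for uniform $\bar v\in[n]^k$. The second sampling lemma \citep[Lemma 10.16]{lovasz2012large} implies, for $k\geq2$,
\begin{equation}\label{eq:sampling}
\Eb_{K\sim\Sk(U)}\,\delta_\square(U,K)\leq C/\sqrt{\log k}.
\end{equation}

\subsection{Shallow invariant graph networks}
A \emph{shallow $k$-IGN} is a function
$$
F=R\circ I\circ\sigma\circ L
$$
of the adjacency matrix. Here $L:\Rb^{n^2}\to\Rb^{n^k\times w}$ is affine and $S_n$-equivariant, $\sigma$ is a pointwise activation, $I:\Rb^{n^k\times w}\to\Rb^{w'}$ is affine and $S_n$-invariant, and the \emph{readout} $R:\Rb^{w'}\to\Rb$ is either linear or an MLP. The widths are unrestricted. Channels of order below $k$ are included, because they can be repeated along additional axes. We use the ReLU activation, but our lower bounds hold for every activation.

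For $*\in\{1,\square\}$ we define
$$
\elin_*(n,k):=\sup_f\,\inf_F\,\max_G|f(G)-F(G)|,
$$
where $G$ ranges over graphs on $[n]$, $f$ over $\delta_*$-Lipschitz functions on these graphs, and $F$ over shallow $k$-IGNs with a linear readout. We define $\emlp_*(n,k)$ in the same way with MLP readouts.

The \emph{equality pattern} of a tuple records which of its entries coincide. Let $\view_G(\bar v)$ consist of the equality pattern of $\bar v$, the graph $G[\bar v]$, the degrees of $v_1,\ldots,v_k$ in $G$, and the number of edges of $G$. The first half of the next observation is the one-layer case of the analysis by equality patterns in \citet{chen2020can} and \citet{geerts2020expressive}.

\begin{observation}\label{obs:view}
Every shallow $k$-IGN has the form $F(G)=R\bigl(\sum_{\bar v\in[n]^k}\varphi(\view_G(\bar v))\bigr)$ for some function $\varphi$. Conversely, $L$ and $I$ can be chosen such that $I\circ\sigma\circ L$ maps each graph $G$ to the vector $\Sk(G)$.
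\end{observation}
\begin{proof}
The coefficients of $L$ and $I$ depend only on equality patterns \citep{maron2019invariant}. Let $V$ be the set of entries of $\bar v$. Then $L(A_G)_{\bar v}$ is an affine combination, depending on the pattern of $\bar v$, of the numbers $A_G(v_i,v_j)$ and of
\begin{align*}
\sum_{u\notin V}A_G(v_i,u)&=\deg(v_i)-\sum_{u\in V}A_G(v_i,u),\\
\sum_{u,u'\notin V}A_G(u,u')&=2|E(G)|-2\sum_{u\in V}\deg(u)+\sum_{u,u'\in V}A_G(u,u').
\end{align*}
The view determines all of these, and also the weight that $I$ gives to $\bar v$. For the converse, use one channel for each graph $K$ on $[k]$. The indicator of $G[\bar v]=K$ equals $\sigma\bigl(1-\sum_{i<j}|A_G(v_i,v_j)-A_K(i,j)|\bigr)$, and the argument of $\sigma$ is affine on $0/1$ inputs. Let $I$ average over $\bar v$.
\end{proof}

\section{The approximation power of shallow $k$-IGNs}\label{sec:power}
The only known bound in our main result is the first upper bound, which restates~(\ref{eq:sampling}).

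\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that the following hold for all $n,k\geq2$.
\begin{enumerate}
\item[(a)] $\elin_\square(n,k)\leq C/\sqrt{\log k}$. If $n\geq k^C$, then $\elin_\square(n,k)\geq c/\sqrt{\log k}$.
\item[(b)] $\elin_1(n,n)=0$. If $k\leq cn$, then $\elin_1(n,k)\geq c$.
\item[(c)] $\emlp_\square(n,k)\leq Ck^{-1/4}\log^{3/2}k$. If $n\geq2^{Ck}$, then $\emlp_\square(n,k)\geq ck^{-1/2}$.
\item[(d)] $\emlp_1(n,k)\leq C(k^{-1}\log^2n)^{1/3}$. If $k\leq c\log^2n$, then $\emlp_1(n,k)\geq c$.
\end{enumerate}
\end{theorem}

We derive the theorem from four lemmas. The first two say that graphs with similar samples are close.

\begin{lemma}\label{lem:edit}
Let $n,k\geq2$. If graphs $G$ and $H$ on $[n]$ satisfy $\tv(\Sk(G),\Sk(H))<1/2$, then $\delta_1(G,H)\leq C(k^{-1}\log^2n)^{1/3}$.
\end{lemma}

\begin{lemma}\label{lem:cut}
Let $k\geq2$. If graphons $U$ and $W$ satisfy $\tv(\Sk(U),\Sk(W))<1/2$, then $\delta_\square(U,W)\leq Ck^{-1/4}\log^{3/2}k$.
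\end{lemma}

The other two provide the lower bounds. We write $G\equiv_kH$ when the $k$-tuples of $G$ and of $H$ have the same multiset of views.

\begin{lemma}\label{lem:pairs}
Let $k\geq2$.
\begin{enumerate}
\item[(a)] If $k\leq c\log^2n$, there are graphs $G\equiv_kH$ on $[n]$ with $\delta_1(G,H)\geq c$.
\item[(b)] If $n\geq2^{Ck}$, there are graphs $G\equiv_kH$ on $[n]$ with $\delta_\square(G,H)\geq ck^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:linear}
The lower bounds in parts (a) and (b) of Theorem~\ref{thm:main} hold.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be Lipschitz for the distance $\delta$ in question. For (a), extend $f$ to all graphons. By Observation~\ref{obs:view}, a linear readout computes $\Eb_{K\sim\Sk(G)}f(K)$, and (\ref{eq:sampling}) bounds the error. For (b), take $k=n$ and average $f(G[\bar v])$ over the tuples with distinct entries only. This gives $f(G)$.

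For (c) and (d), let $\eta$ be the bound of Lemma~\ref{lem:cut} or Lemma~\ref{lem:edit}, and put
$$
R(p):=\min_H\bigl(f(H)+2\,\tv(p,\Sk(H))\bigr).
$$
Taking $H=G$ shows that $R(\Sk(G))\leq f(G)$. Every $H$ satisfies $\delta(G,H)\leq\eta$ or $2\,\tv(\Sk(G),\Sk(H))\geq1\geq\delta(G,H)$. Hence $R(\Sk(G))\geq f(G)-\eta$. An MLP can match $R$ on the finitely many vectors $\Sk(G)$, which proves the upper bounds.

Finally, if $G\equiv_kH$, then $F(G)=F(H)$ for all shallow $k$-IGNs $F$, by Observation~\ref{obs:view}. The target $\delta(\cdot,G)$ then forces an error of at least $\delta(G,H)/2$. The lower bounds thus follow from Lemmas~\ref{lem:pairs} and~\ref{lem:linear}.
\end{proof}

We also obtain the two consequences announced in the introduction. Let $t(K,U)$ be the homomorphism density of $K$ in $U$, that is, the probability that the sample of $U$ on $V(K)$ contains all edges of $K$. Under the hypothesis of part (a) below, the classical inverse counting lemma gives $O(1/\sqrt{\log k})$ \citep[Lemma 10.32]{lovasz2012large}.

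\begin{corollary}
Let $k\geq2$.
\begin{enumerate}
\item[(a)] If $|t(K,U)-t(K,W)|\leq2^{-k^2}$ for all graphs $K$ on $[k]$, then $\delta_\square(U,W)\leq Ck^{-1/4}\log^{3/2}k$.
\item[(b)] Graphs on $n\geq k$ vertices with equal $k$-decks are at edit distance at most $C(k^{-1}\log^2n)^{1/3}$. For $k\leq c\log^2n$, their distance can be at least $c$.
\end{enumerate}
\end{corollary}
\begin{proof}
By inclusion-exclusion, each of the $2^{\binom k2}$ entries of $\Sk(U)$ is a signed sum of at most $2^{\binom k2}$ densities. In (a), the total variation distance is therefore at most $2^{-k-1}$, and Lemma~\ref{lem:cut} applies. For (b), the $k$-deck determines $\Sk(G)$, as one sees by conditioning on the equality pattern of $\bar v$. Moreover, $G\equiv_kH$ implies that the $k$-decks are equal. Now use Lemmas~\ref{lem:edit} and~\ref{lem:pairs}(a).
\end{proof}

Let us explain why the logarithmic rate can be avoided. The classical argument recovers $U$ from a single sample, and for that task the rate $1/\sqrt{\log k}$ is optimal \citep{klopp2019optimal}. Our task is only to compare two fixed graphons. Suppose that one sample arises both from points $x_1,\ldots,x_k$ of $U$ and from points $y_1,\ldots,y_k$ of $W$. We summarise the relation between these two explanations in a short message. Conditioned on this message, a random pair $(x_i,y_i)$ aligns $U$ with $W$. The conditioning distorts the marginals of the pair, but only slightly, by the following standard fact \citep{csiszar1984sanov,raz1998parallel}. Its proof is in Section~\ref{sec:key}.

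\begin{klemma}
Let $w_1,\ldots,w_m$ be independent with law $\mu$ on a finite set. Let $\Ev$ be an event of probability at least $1/4$, and let $Z$ be a random variable that takes at most $N$ values on $\Ev$. Let $\iota\in[m]$ be uniform and independent of all of these, and let $\mu_z$ be the law of $w_\iota$ given $\Ev$ and $Z=z$. Then
$$
\Eb\bigl[\hel(\mu_Z,\mu)\bigm|\Ev\bigr]\leq\sqrt{\log(4N)/m}.
$$
\end{klemma}

\subsection{Proof of Lemma~\ref{lem:edit}}
The message will be a list of anchor vertices. Describing vertices by their adjacency to a few anchors is a known device for approximate isomorphism \citep{fischer2008testing,dahan2026robust}.

We may assume that $k\geq C\log^2n$ for a large $C$, since the claim is trivial otherwise. Then $s:=\lceil(k\log n)^{1/3}\rceil\leq k/2$. Couple uniform tuples $\bar x,\bar y\in[n]^k$ such that $G[\bar x]=H[\bar y]$ with probability above $1/2$. Let $Z:=(x_1,\ldots,x_s,y_1,\ldots,y_s)$ and define the signatures
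$$
\sig_G(u):=\bigl(A_G(u,x_a)\bigr)_{a\leq s},\qquad\sig_H(u):=\bigl(A_H(u,y_a)\bigr)_{a\leq s}.
$$
Put $\rho:=(2\log n+2)/s$. Call $Z$ \emph{good} if any two vertices of $G$ with equal signatures have rows in $A_G$ that differ in at most $\rho n$ places. By a union bound, $Z$ fails to be good with probability at most $n^2e^{-\rho s}<1/4$. So the event $\Ev$ that $Z$ is good and $G[\bar x]=H[\bar y]$ has probability at least $1/4$.

Form $\lfloor(k-s)/2\rfloor$ disjoint pairs $(i,j)$ of indices larger than $s$. We apply the Key Lemma, with $N=n^{2s}$, to the pairs $(x_i,x_j)$ and to the pairs $(y_i,y_j)$. It yields a good value of $Z$, which we now fix, with the following property. Given $\Ev$ and this value, and for a random one of the index pairs, both $(x_i,x_j)$ and $(y_i,y_j)$ are within total variation distance $\eta=O(\sqrt{s\log n/k})$ of uniform. On $\Ev$ we have
$$
\bigl(\sig_G(x_i),\sig_G(x_j),A_G(x_i,x_j)\bigr)=\bigl(\sig_H(y_i),\sig_H(y_j),A_H(y_i,y_j)\bigr).
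$$
Hence, for independent uniform $u,v\in[n]$, the laws of
\begin{equation}\label{eq:triples}
\bigl(\sig_G(u),\sig_G(v),A_G(u,v)\bigr)\quad\text{and}\quad\bigl(\sig_H(u),\sig_H(v),A_H(u,v)\bigr)
\end{equation}
are at total variation distance at most $2\eta$.

Next we show that signatures predict edges. For each signature $\tau$ that occurs in $G$, draw vertices $u_\tau$ and $v_\tau$ independently and uniformly among those with signature $\tau$. Put $h(\tau,\tau'):=A_G(u_\tau,v_{\tau'})$, and let $h$ be $0$ on all other arguments. Replacing $u$ by $u_{\sig_G(u)}$ changes $A_G(u,v)$ with probability at most $\rho$, because $Z$ is good. The new first argument is again uniform, and it is independent of $(v,v_{\sig_G(v)})$. So the same bound holds when we then replace $v$. For some choice of the representatives we therefore have
$$
\Pr\bigl[A_G(u,v)\neq h(\sig_G(u),\sig_G(v))\bigr]\leq2\rho.
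$$
By~(\ref{eq:triples}), the corresponding probability for $H$, with the same $h$, is at most $2\rho+2\eta$. Also by~(\ref{eq:triples}), there is a permutation $\pi$ with $\sig_H(\pi u)=\sig_G(u)$ for all but $2\eta n$ vertices $u$. A union bound now gives
$$
\Pr\bigl[A_G(u,v)\neq A_H(\pi u,\pi v)\bigr]\leq4\rho+6\eta.
$$
By the choice of $s$, both $\rho$ and $\eta$ are $O((k^{-1}\log^2n)^{1/3})$.\qed

\subsection{Proof of Lemma~\ref{lem:cut}}
The bound may now not depend on the number of vertices, so we cannot afford to name anchors. The message will be a matrix that relates the leading eigenfunctions of $U$ and $W$. We reveal it in stages, starting with the largest eigenvalues.

Step functions are dense in $L^1$, and both $\delta_\square$ and $\Sk$ are continuous for the $L^1$ norm. We may thus assume that $\Omega$ and $\Omega'$ are finite and that all their points have positive mass. We may also assume that $k\geq4$. Let $D=2^J$ be the largest power of two with $D^2\leq k$, and let $\varepsilon:=D^{-1/2}$. Then
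$$
\varepsilon=O(k^{-1/4}),\qquad D/k\leq\varepsilon^2,\qquad k^{-1/2}\leq\varepsilon^2.
$$

\paragraph{The spectrum of a sample.}
Regard $U$ as an operator on $L^2(\mu)$, with orthonormal eigenfunctions $f_a$ and eigenvalues $|\lambda_1|\geq|\lambda_2|\geq\cdots$. Since $\sum_a\lambda_a^2\leq1$, we have $|\lambda_a|\leq a^{-1/2}$, and the number $p$ of eigenvalues with $|\lambda_a|>\varepsilon$ is less than $D$. Let $\Lambda:=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$ and $f:=(f_1,\ldots,f_p)^\top$. Bessel's inequality for $U(x,\cdot)$ gives
\begin{equation}\label{eq:bessel}
\|\Lambda f(x)\|\leq1\quad\text{and hence}\quad\|f(x)\|^2\leq D.
\end{equation}
We define $q<D$, the diagonal matrix $\Sigma$ and $g:\Omega'\to\Rb^q$ in the same way for $W$.

Consider a $k$-sample of $U$ with points $x_1,\ldots,x_k$ and adjacency matrix $A$. Let $X\in\Rb^{k\times p}$ have rows $f(x_i)^\top/\sqrt k$. We need estimates of the kind studied by \citet{koltchinskii2000random}.

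\begin{observation}\label{obs:spectrum}
With probability at least $7/8$,
$$
\|X\|=O(1),\qquad\|\Lambda X^\top X-\Lambda\|=O(\varepsilon),\qquad\|A/k-X\Lambda X^\top\|=O(\varepsilon).
$$
\end{observation}
\begin{proof}
By Markov's inequality, it suffices to bound second moments. The matrix $X^\top X$ is an average of $k$ independent matrices with mean $\mathrm{Id}$. By~(\ref{eq:bessel}),
$$
\Eb\|X^\top X-\mathrm{Id}\|_F^2\leq D^2/k\leq1,\qquad\Eb\|\Lambda X^\top X-\Lambda\|_F^2\leq D/k\leq\varepsilon^2.
$$
This gives the first two bounds.

The entries of $A-kX\Lambda X^\top$ are at most $1+\sqrt D$ in absolute value. Its diagonal therefore contributes only $O(\sqrt D/k)$ to the third norm. Let $B$ be this matrix with its diagonal set to zero. Let $K(x,x'):=U(x,x')-f(x)^\top\Lambda f(x')$, an operator of norm at most $\varepsilon$, and let $\Gamma_{ij}:=\langle K(x_i,\cdot),K(x_j,\cdot)\rangle$. The function $K(x,\cdot)$ is an orthogonal projection of $U(x,\cdot)$. So $|\Gamma_{ij}|\leq1$ and, for $i\neq l$,
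$$
\Eb[B_{il}^2\mid x_l]=\Eb\bigl[(U-U^2+K^2)(x_i,x_l)\bigm|x_l\bigr]\leq1.
$$
For $i\neq j$ we have $(B^2)_{ij}=\sum_{l\neq i,j}B_{il}B_{lj}$. Given $x_i$ and $x_j$, the terms are independent with mean $\Gamma_{ij}$. Each term has second moment at most $1$, because its two factors are independent given $x_l$. Hence $\Eb((B^2)_{ij}-k\Gamma_{ij})^2=O(k)$. The off-diagonal part of $B^2/k^2-\Gamma/k$ thus has expected Frobenius norm $O(k^{-1/2})$. Its diagonal entries are $O(D/k)$.

Finally, the Gram matrix $\Gamma/k$ has the same norm as the operator $\frac1k\sum_iK(x_i,\cdot)\otimes K(x_i,\cdot)$. The mean of this operator is the square of the operator $K$, and its expected Frobenius distance from the mean is at most $k^{-1/2}$. Altogether, $\Eb\|B/k\|^2\leq\varepsilon^2+O(k^{-1/2}+D/k)=O(\varepsilon^2)$.
\end{proof}

\paragraph{The message.}
Couple the samples of $U$ and $W$ such that they are the same graph with probability above $1/2$. Let $y_1,\ldots,y_k$ be the points of the second sample, and let $Y$ have rows $g(y_i)^\top/\sqrt k$. Let $\Ev$ be the event that the two graphs coincide and that the bounds of Observation~\ref{obs:spectrum} hold for both. Then $\Pr[\Ev]\geq1/4$.

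On $\Ev$, let $Q\in\Rb^{q\times p}$ be the matrix $Y^\top X$ with its entries rounded to multiples of $1/k$. Write $\approx$ for equality up to $O(\varepsilon)$ in operator norm. Then $Q\approx Y^\top X$ and $\|Q\|=O(1)$. With $\bar A:=A/k$, Observation~\ref{obs:spectrum} gives
$$
X\Lambda\approx\bar AX\approx Y\Sigma Q,\qquad Y\Sigma\approx\bar AY\approx X\Lambda Q^\top.
$$
It follows that $Q\Lambda\approx Y^\top\bar AX\approx\Sigma Q$, and so
\begin{equation}\label{eq:align}
Q\Lambda\approx\Sigma Q,\qquad X\Lambda\approx YQ\Lambda,\qquad XQ^\top\Sigma\approx Y\Sigma.
\end{equation}
We use $Q$ to map both spaces into $\Rb^p\oplus\Rb^q$:
$$
\alpha(x):=\bigl(\Lambda f(x),\ \Sigma Qf(x)\bigr),\qquad\beta(y):=\bigl(\Lambda Q^\top g(y),\ \Sigma g(y)\bigr).
$$
The last two relations in~(\ref{eq:align}) say that, on $\Ev$,
\begin{equation}\label{eq:empirical}
\frac1k\sum_{i=1}^k\langle\theta,\alpha(x_i)-\beta(y_i)\rangle^2=O(\varepsilon^2)\qquad\text{whenever }\|\theta\|\leq1.
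\end{equation}

For $0\leq j\leq J$, let $P_j$ be the projection that keeps, in both summands, the coordinates of index less than $2^j$. Thus $P_0=0$ and $P_J=\mathrm{Id}$. Let $Z_j$ consist of the rows and the columns of $Q$ of index less than $2^j$. It determines the functions $P_j\alpha$ and $P_j\beta$. It has at most $2^{j+1}D$ entries, each with $O(k)$ possible values.

For $j\geq1$, let $\gamma_j$ be the law of $(x_\iota,y_\iota)$ given $\Ev$ and $Z_j$, where $\iota\in[k]$ is uniform and independent. Let $\gamma_0:=\mu\otimes\nu$. Denote the marginals of $\gamma_j$ by $\mu_j$ and $\nu_j$, and put $h_j:=\hel(\mu_j,\mu)+\hel(\nu_j,\nu)$. By the Key Lemma,
$$
\Eb[h_j\mid\Ev]=O\bigl(\sqrt{2^jD\log k/k}\bigr)=O\bigl(2^{j/2}\varepsilon\sqrt{\log k}\bigr).
$$
We can therefore fix a value of $Q$ that occurs on $\Ev$ and satisfies
\begin{equation}\label{eq:budget}
\sum_{j=0}^J2^{-j/2}h_j=O(\varepsilon\log^{3/2}k).
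\end{equation}
This fixes $\alpha$, $\beta$ and all $\gamma_j$.

\begin{observation}\label{obs:scales}
Let $\|\theta\|\leq1$ and $0\leq i\leq j\leq J$. Then
\begin{enumerate}
\item[(i)] $\Eb_{\gamma_j}|\langle\theta,P_i(\alpha(x)-\beta(y))\rangle|=O(\varepsilon)$;
\item[(ii)] $\Eb_{\mu_j}\langle\theta,(\mathrm{Id}-P_i)\alpha\rangle^2=O(2^{-i})$ and $\Eb_{\nu_j}\langle\theta,(\mathrm{Id}-P_i)\beta\rangle^2=O(2^{-i})$.
\end{enumerate}
\end{observation}
\begin{proof}
Part (i) is trivial for $j=0$. For $j\geq1$, all outcomes in $\Ev$ with the fixed value of $Z_j$ share the functions $P_i\alpha$ and $P_i\beta$. Apply~(\ref{eq:empirical}) to $P_i\theta$, average over these outcomes, and use Cauchy-Schwarz.

For (ii), the diagonal entries of $\Lambda$ and $\Sigma$ of index at least $2^i$ are at most $2^{-i/2}$ in absolute value. So $\langle\theta,(\mathrm{Id}-P_i)\alpha(x)\rangle=\langle\theta',f(x)\rangle$ for a vector with $\|\theta'\|\leq2^{-i/2}(1+\|Q\|)$. The matrix $\Eb_{\mu_j}ff^\top$ equals $\mathrm{Id}$ if $j=0$ and $\Eb[X^\top X\mid\Ev,Z_j]$ otherwise. In both cases its norm is $O(1)$. The argument for $\beta$ is the same.
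\end{proof}

\paragraph{Restoring the marginals.}
The law $\gamma_J$ aligns $\alpha$ with $\beta$, but its marginals are not $\mu$ and $\nu$. We correct them one stage at a time. Later stages distort the marginals more, but the distortion only matters in coordinates with small eigenvalues.

\begin{observation}\label{obs:coupling}
There is a coupling $\gamma$ of $\mu$ and $\nu$ such that $\Eb_\gamma|\langle\theta,\alpha(x)-\beta(y)\rangle|\leq\eta$ for all $\|\theta\|\leq1$, where $\eta=O(\varepsilon\log^{3/2}k)$.
\end{observation}
\begin{proof}
For a probability measure $\rho$ on the unit ball, define the seminorm $\|z\|_\rho:=\int|\langle\theta,z\rangle|\,d\rho(\theta)$. The quantity $\Eb_\gamma\|\alpha(x)-\beta(y)\|_\rho$ is bilinear in $\gamma$ and $\rho$, which range over compact convex sets. By the minimax theorem, it suffices to make it at most $\eta$ for each fixed $\rho$. Put
$$
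\Delta_j(\psi):=\Eb_{\mu_j}\psi(\alpha)-\Eb_{\nu_j}\psi(\beta).
$$
By Kantorovich-Rubinstein duality, it then suffices to show that $\Delta_0(\psi)\leq\eta$ for every $\psi:\Rb^{p+q}\to\Rb$ that is Lipschitz for $\|\cdot\|_\rho$.

Observation~\ref{obs:scales}(i) gives $|\Delta_J(\psi)|=O(\varepsilon)$. For $j<J$, write $\psi=\psi\circ P_j+r_j$. Again by (i), both $\Delta_j(\psi\circ P_j)$ and $\Delta_{j+1}(\psi\circ P_j)$ are $O(\varepsilon)$ in absolute value. The remainder satisfies $|r_j(z)|\leq\|(\mathrm{Id}-P_j)z\|_\rho$. By (ii) and Jensen's inequality, $r_j(\alpha)$ has norm $O(2^{-j/2})$ in $L^2(\mu_j)$ and in $L^2(\mu_{j+1})$. The same holds for $r_j(\beta)$ with $\nu_j$ and $\nu_{j+1}$. Now~(\ref{eq:hel}) and the triangle inequality for $\hel$ give
$$
|\Delta_j(\psi)-\Delta_{j+1}(\psi)|=O\bigl(\varepsilon+2^{-j/2}(h_j+h_{j+1})\bigr).
$$
Sum over $j$, and use~(\ref{eq:budget}) and $J=O(\log k)$.
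\end{proof}

It remains to check that $\gamma$ witnesses a small cut distance. Let $u,v:\Omega\times\Omega'\to[-1,1]$. Put $u_f:=\Eb_\gamma[u(x,y)f(x)]$ and $u_g:=\Eb_\gamma[u(x,y)g(y)]$, and define $v_f$ and $v_g$ likewise. By Bessel's inequality, these four vectors have norm at most $1$. The eigenvalues that we discarded are at most $\varepsilon$ in absolute value. So the expectation in the definition of $\delta_\square$ is within $2\varepsilon$ of
$$
u_f^\top\Lambda v_f-u_g^\top\Sigma v_g
=\Eb_\gamma\bigl[u\,\langle(v_f,0),\alpha-\beta\rangle\bigr]+u_g^\top(Q\Lambda-\Sigma Q)v_f+\Eb_\gamma\bigl[v\,\langle(0,u_g),\alpha-\beta\rangle\bigr].
$$
The first and last terms are at most $\eta$ by Observation~\ref{obs:coupling}. The middle term is $O(\varepsilon)$ by~(\ref{eq:align}). Hence $\delta_\square(U,W)=O(k^{-1/4}\log^{3/2}k)$.\qed

\subsection{Proof of Lemma~\ref{lem:pairs}}
Both parts use the following construction. Take a list of \emph{row points} $p_1,\ldots,p_m$ and a list of \emph{column points} $q_1,\ldots,q_{m'}$ in $\Fb^d$, where $n/8\leq m,m'\leq n/4$. The \emph{parity graph} of these lists has row vertices $(i,e)\in[m]\times\Fb$ and column vertices $(j,e')\in[m']\times\Fb$. A row vertex and a column vertex are adjacent when $p_i\cdot q_j+e+e'=1$. There are no other edges, and isolated vertices are added to reach $n$ vertices. Row vertices have degree $m'$ and column vertices have degree $m$, whatever the points are.

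\paragraph{Part (a).}
As in the construction of \citet{cai1992optimal}, we impose parity constraints that can be undone locally but not globally. The point is to fit $\Theta(\log^2n)$ independent constraints into $n$ vertices. We obtain them from rank-one matrices.

\begin{observation}\label{obs:rankone}
For every $C_0\geq1$ there is $c_0>0$ such that, for all large $r$ and $N=\lceil C_0r^2\rceil$, there are distinct $a_1,\ldots,a_N\in\Fb^r$ and non-zero $b_1,\ldots,b_N\in\Fb^r$ for which any at most $c_0r^2$ of the matrices $b_ia_i^\top$ are linearly independent.
\end{observation}
\begin{proof}
Choose all vectors independently and uniformly. With probability $1-o(1)$, the $a_i$ are distinct and the $b_i$ are non-zero. Fix a set of $w\geq1$ indices, and let $t:=\min\{w,r\}$. If the corresponding $a_i$ have rank $\ell$, then the matrices sum to zero with probability $2^{-r\ell}$ over the $b_i$. The probability that $\ell\leq t/2$ is at most $2^w2^{-rw/4}$. Indeed, there are at most $2^w$ choices for the indices of a basis, and each of the at least $w/2$ other vectors lies in its span with probability at most $2^{-r/2}$. For $r\geq8$, the sum thus vanishes with probability at most $2\cdot2^{-rt/8}$.

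The sets with $w\leq r$ contribute at most $2\sum_{w\geq1}(N2^{-r/8})^w=o(1)$ to a union bound. For small $c_0$, there are at most $2^{r^2/16}$ sets with $r<w\leq c_0r^2$, so these contribute $o(1)$ as well.
\end{proof}

We may assume that $n$ is large. Let $r$ be the largest integer with $4^r\leq n/8$. Take vectors as in Observation~\ref{obs:rankone}, for a constant $C_0$ chosen below, and let $k\leq c_0r^2$. For $z\in\Fb^N$, let $G_z$ be the following parity graph over $\Fb^{2r}$. Its column points are all points of $\Fb^{2r}$. Its row points with \emph{label} $i\in[N]$ are the $2^{r-1}$ points $(a_i,\xi)$ with $b_i\cdot\xi=z_i$. All row points are repeated equally often, and so are all column points, such that $m$ and $m'$ lie in $[n/8,n/4]$ and do not depend on $z$.

We first show that $G_0\equiv_kG_z$ for every $z$. Let $S\subseteq[N]$ with $|S|\leq k$. By linear independence, there is a matrix $M$ with $b_i^\top Ma_i=z_i$ for all $i\in S$. For $i\in S$, the invertible linear map $T(a,\xi):=(a,\xi+Ma)$ sends the row points of $G_0$ with label $i$ onto those of $G_z$. The map $(T^\top)^{-1}$ permutes the column points, and together the two maps preserve inner products. They induce an isomorphism between the subgraphs of $G_0$ and $G_z$ obtained by deleting the row vertices with labels outside $S$. It preserves labels and the degrees in the full graphs. So it gives a view-preserving bijection between the $k$-tuples whose set of labels is exactly $S$. Taking all $S$ proves the claim.

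We next show by counting that some $G_z$ is far from $G_0$. The \emph{type} of a column vertex $(j,e')$ is $(q_j,e')$. The \emph{word} of a vertex is its adjacency to column vertices, as a function of their type. For a row vertex $(i,e)$ this is $(q,e')\mapsto p_i\cdot q+e+e'$, and for any other vertex it is zero. All words belong to a fixed set $\mathcal W$ of $2\cdot4^r+1\leq n$ functions, any two of which differ on at least half of the types.

Let $\varepsilon_0:=1/2560$, and suppose that a permutation $\pi$ witnesses $\delta_1(G_0,G_z)\leq\varepsilon_0$. For $u\in[n]$ and $\omega\in\mathcal W$, let $d(u,\omega)$ be the fraction of all $v\in[n]$ such that $\pi v$ is a column vertex and $A_{G_0}(u,v)\neq\omega(\text{type of }\pi v)$. For all but $32\varepsilon_0n$ vertices $u$, the word $\omega$ of $\pi u$ in $G_z$ satisfies $d(u,\omega)\leq1/32$. At least $n/4$ vertices are column vertices, and all types are equally frequent. So every other word $\omega'$ then satisfies $d(u,\omega')\geq1/8-1/32=3/32$.

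By Hoeffding's inequality and a union bound, there is a list of $s=O(\log n)$ vertices $v$ on which all the numbers $d(u,\omega)$ are estimated with error below $1/32$. The \emph{certificate} of $z$ consists of this list and, for each $v$ in it, the type of $\pi v$ or the fact that $\pi v$ is not a column vertex. There are at most $n^{2s}\leq2^{C_1r^2}$ certificates, where $C_1$ does not depend on $C_0$. From $G_0$ and the certificate alone, minimising the estimates recovers the word of $\pi u$ for all but $32\varepsilon_0n$ vertices $u$.

Suppose that $z$ and $z'$ have the same certificate. Then at most $64\varepsilon_0n$ vertices of $G_z$ have a word that does not occur in $G_{z'}$. Each $i$ with $z_i\neq z_i'$ accounts for $2m/N\geq n/(4N)$ such vertices, because the $a_i$ are distinct. So $z$ and $z'$ differ in at most $256\varepsilon_0N=N/10$ positions. A Hamming ball of this radius has at most $2^{N/2}$ points. Hence at most $2^{C_1r^2+N/2}$ vectors $z$ satisfy $\delta_1(G_0,G_z)\leq\varepsilon_0$. For $C_0>2C_1$ this is less than $2^N$. Since $r=\Theta(\log n)$, part (a) follows.

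\paragraph{Part (b).}
A \emph{coordinate graph} is a parity graph over $\Fb^d$ whose column points are the $d$ unit vectors, each repeated equally often. It is \emph{spread} if no point occurs more than $2m/2^d$ times among its row points. We call a graph \emph{coarse} if its vertices have at most $\frac14\exp(d/8)$ distinct neighbourhoods. The next observation is a simple relative of the lower bound for weak regularity of \citet{conlon2012bounds}.

\begin{observation}\label{obs:spread}
If $G$ is a spread coordinate graph and $H$ is coarse, then $\delta_\square(G,H)\geq c/\sqrt d$.
\end{observation}
\begin{proof}
Fix a coupling $\gamma$. For $a\in[d]$, let $\chi_a(x'):=(-1)^{e'}$ if $x'$ is a column vertex $(j,e')$ of $G$ whose point is the $a$th unit vector, and let $\chi_a(x'):=0$ otherwise. With $(x',y')\sim\gamma$, define vectors in $\Rb^d$ by
$$
\Phi(x)_a:=\Eb[A_G(x,x')\chi_a(x')],\qquad\Psi(y)_a:=\Eb[A_H(y,y')\chi_a(x')].
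$$
For a row vertex $x=(i,0)$, the entry $\Phi(x)_a$ is $\kappa$ if the $a$th bit of $p_i$ is $1$ and $-\kappa$ otherwise, where $\kappa:=m'/(dn)\geq1/(8d)$.

The function $\Psi$ takes at most $\frac14\exp(d/8)$ values. Turn each value into a point of $\Fb^d$ by recording which entries are positive. By Hoeffding's inequality, a Hamming ball of radius $d/4$ has at most $2^d\exp(-d/8)$ points. As $G$ is spread, at least $m/2\geq n/16$ row points lie outside all the balls around these points. The corresponding vertices $x=(i,0)$ satisfy $\|\Phi(x)-\Psi(y)\|\geq\kappa\sqrt d/2$ for every $y$. By Khintchine's inequality, some $\theta\in\{\pm1\}^d$ has
$$
\Eb_\gamma|\langle\theta,\Phi(x)-\Psi(y)\rangle|\geq c\,\Eb_\gamma\|\Phi(x)-\Psi(y)\|\geq c/\sqrt d.
$$
Now take $v:=\sum_a\theta_a\chi_a$, and let $u(x,y)$ be the sign of $\langle\theta,\Phi(x)-\Psi(y)\rangle$.
\end{proof}

Let $d$ be a large constant multiple of $k$. The Gilbert-Varshamov bound, applied to the dual code, gives a subspace of $\Fb^d$ of size at most $2^{d/10}$ whose projection to any $k$ coordinates is surjective. For $n\geq2^{d+3}$, choose $m$ divisible by $2^d$ and $m'$ divisible by $d$. Let $G$ be the coordinate graph whose row points run equally often through $\Fb^d$, and let $H$ be the one whose row points run equally often through the subspace.

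The graph $G$ is spread. The graph $H$ has at most $2\cdot2^{d/10}+2d+1$ neighbourhoods, so it is coarse. Hence $\delta_\square(G,H)\geq c/\sqrt k$. For each set $S$ of at most $k$ coordinates, some permutation of $[m]$ matches the two lists of row points on $S$. It gives a view-preserving bijection between the $k$-tuples whose column vertices use exactly the coordinates in $S$. Thus $G\equiv_kH$.\qed

\subsection{Proof of Lemma~\ref{lem:linear}}
With a linear readout, Observation~\ref{obs:view} gives $F(G)=\sum_{\bar v}\varphi(\view_G(\bar v))$ for a real function $\varphi$.

\paragraph{Edit distance.}
We count dimensions. For $k\leq n$, there are at most $2^{k^2}n^{2k+2}$ views, so the networks lie in a vector space of at most this dimension. A $\delta_1$-ball of radius $1/10$ contains at most $n!\,2^{0.73\binom n2}$ graphs, since the binary entropy of $1/5$ is below $0.73$. For large $n$, a greedy choice therefore gives $2^{\Omega(n^2)}$ graphs $G_i$ at pairwise distance above $1/10$.

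If $k\leq cn$, there are more such graphs than dimensions. So there are reals $t_i$, not all zero, with $\sum_it_iF(G_i)=0$ for every network $F$. The values $f(G_i):=\mathrm{sign}(t_i)/20$ extend to a Lipschitz function. We have $\sum_it_i(f(G_i)-F(G_i))=\sum_i|t_i|/20$, so every $F$ has error at least $1/20$.

\paragraph{Cut distance.}
We use the polynomial method for collision problems \citep{aaronson2002quantum}, with the small-range distributions of \citet{zhandry2012construct}. Choose $d=O(\log k)$ such that $32k^4+2d+1\leq\frac14\exp(d/8)$. For $n\geq k^C$ we can take $m\geq2\cdot4^d$ and $m'$ divisible by $d$. Let $f(G)$ be the cut distance from $G$ to the nearest coarse graph, and let $F$ approximate $f$ with error $\varepsilon$.

For $j\geq1$, let $G_j$ be the following random coordinate graph. Draw a pool of $j$ independent uniform points of $\Fb^d$, and let each of the $m$ rows pick an independent uniform position in the pool. Let $G_\infty$ have independent uniform row points.

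The view of a fixed tuple depends only on the points of some $\ell\leq k$ rows. The positions picked by these rows have a given equality pattern with $b$ classes with probability $j(j-1)\cdots(j-b+1)/j^\ell$. This is a polynomial in $1/j$ of degree at most $k$. Its value at $0$ is $1$ if $b=\ell$ and $0$ otherwise. Given the pattern, the classes receive independent uniform points. So there is a polynomial $P$ of degree at most $k$ with
$$
\Eb F(G_j)=P(1/j)\quad\text{and}\quad\Eb F(G_\infty)=P(0).
$$
For $j\leq16k^4$, the graph $G_j$ is always coarse, and hence $|P(1/j)|\leq\varepsilon$. Every point of $[0,1/(4k^2)]$ is within $1/(16k^4)$ of such a point $1/j$ in this interval. Let $M$ be the maximum of $|P|$ on the interval. Markov's inequality for polynomials gives $|P'|\leq8k^4M$ there. So $M\leq\varepsilon+M/2$, and $|P(0)|\leq2\varepsilon$.

On the other hand, by Chebyshev's inequality and a union bound, $G_\infty$ is spread with probability at least $1-4^d/m\geq1/2$. Observation~\ref{obs:spread} gives $P(0)\geq\Eb f(G_\infty)-\varepsilon\geq c/\sqrt d-\varepsilon$. Therefore $\varepsilon\geq c/\sqrt{\log k}$.\qed

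\subsection{Proof of the key lemma}\label{sec:key}
Let $\Ev_z:=\Ev\cap\{Z=z\}$ have positive probability. Let $P$ be the law of $(w_1,\ldots,w_m)$ given $\Ev_z$, with marginals $P_1,\ldots,P_m$. Then $\mu_z=\frac1m\sum_iP_i$, and the density of $P$ with respect to $\mu^{\otimes m}$ is at most $1/\Pr[\Ev_z]$. By convexity of the divergence and subadditivity of entropy,
$$
m\,\mathrm{KL}(\mu_z\,\|\,\mu)\leq\sum_{i=1}^m\mathrm{KL}(P_i\,\|\,\mu)\leq\mathrm{KL}(P\,\|\,\mu^{\otimes m})\leq\log\frac1{\Pr[\Ev_z]}.
$$
Average over $z$ with weights $\Pr[\Ev_z\mid\Ev]$. The right-hand side becomes the entropy of $Z$ given $\Ev$ plus $\log(1/\Pr[\Ev])$, which is at most $\log(4N)$. The claim follows from $\hel^2\leq\mathrm{KL}$ and Jensen's inequality.\qed

\section{Conclusion}\label{sec:conclusion}
For the shallow networks of \citet{keriven2019universal}, we have found matching bounds on the order needed to approximate Lipschitz functions: $\Theta(n)$ for the edit distance and $2^{\Theta(1/\varepsilon^2)}$ for the cut distance. An MLP readout reduces these to $\Theta(\log^2n)$ and to a polynomial in $1/\varepsilon$. Two gaps remain for MLP readouts. The rate for the cut distance is only located between $k^{-1/2}$ and $k^{-1/4+o(1)}$, and our bounds for the edit distance match only for constant error. All our results concern the order alone, and the networks that we construct have $2^{\binom k2}$ channels. It would be interesting to know which targets can be approximated at these orders with far fewer channels.

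\begin{thebibliography}{99}

\bibitem[Aaronson(2002)]{aaronson2002quantum}
Scott Aaronson. Quantum lower bound for the collision problem. In \emph{STOC}, 2002.

\bibitem[arXiv:2612.11574(2026)]{editdom2026}
Edit distance and domination within Weisfeiler-Leman classes. Preprint, arXiv:2612.11574, 2026.

\bibitem[Azizian \& Lelarge(2021)]{azizian2021expressive}
Wa\"iss Azizian and Marc Lelarge. Expressive power of invariant and equivariant graph neural networks. In \emph{ICLR}, 2021.

\bibitem[Borgs et~al.(2008)]{borgs2008convergent}
Christian Borgs, Jennifer Chayes, L\'aszl\'o Lov\'asz, Vera S\'os, and Katalin Vesztergombi. Convergent sequences of dense graphs I: Subgraph frequencies, metric properties and testing. \emph{Advances in Mathematics}, 219, 2008.

\bibitem[Cai et~al.(1992)]{cai1992optimal}
Jin-Yi Cai, Martin F\"urer, and Neil Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.

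\bibitem[Chen et~al.(2020)]{chen2020can}
Zhengdao Chen, Lei Chen, Soledad Villar, and Joan Bruna. Can graph neural networks count substructures? In \emph{NeurIPS}, 2020.

\bibitem[Conlon \& Fox(2012)]{conlon2012bounds}
David Conlon and Jacob Fox. Bounds for graph regularity and removal lemmas. \emph{Geometric and Functional Analysis}, 22, 2012.

\bibitem[Cotta et~al.(2021)]{cotta2021reconstruction}
Leonardo Cotta, Christopher Morris, and Bruno Ribeiro. Reconstruction for powerful graph representations. In \emph{NeurIPS}, 2021.

\bibitem[Csisz\'ar(1984)]{csiszar1984sanov}
Imre Csisz\'ar. Sanov property, generalized I-projection and a conditional limit theorem. \emph{Annals of Probability}, 12, 1984.

\bibitem[Dahan et~al.(2026)]{dahan2026robust}
Anatole Dahan, Martin Grohe, Daniel Neuen, and Tom\'a\v{s} Novotn\'y. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.

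\bibitem[Fischer \& Matsliah(2008)]{fischer2008testing}
Eldar Fischer and Arie Matsliah. Testing graph isomorphism. \emph{SIAM Journal on Computing}, 38, 2008.

\bibitem[Geerts(2020)]{geerts2020expressive}
Floris Geerts. The expressive power of $k$th-order invariant graph networks. arXiv:2007.12035, 2020.

\bibitem[Herbst \& Jegelka(2025)]{herbst2025higher}
Daniel Herbst and Stefanie Jegelka. Higher-order graphon neural networks: Approximation and cut distance. In \emph{ICLR}, 2025.

\bibitem[Keriven \& Peyr\'e(2019)]{keriven2019universal}
Nicolas Keriven and Gabriel Peyr\'e. Universal invariant and equivariant graph neural networks. In \emph{NeurIPS}, 2019.

\bibitem[Klopp \& Verzelen(2019)]{klopp2019optimal}
Olga Klopp and Nicolas Verzelen. Optimal graphon estimation in cut distance. \emph{Probability Theory and Related Fields}, 174, 2019.

\bibitem[Koltchinskii \& Gin\'e(2000)]{koltchinskii2000random}
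Vladimir Koltchinskii and Evarist Gin\'e. Random matrix approximation of spectra of integral operators. \emph{Bernoulli}, 6, 2000.

\bibitem[Lov\'asz(2012)]{lovasz2012large}
L\'aszl\'o Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

\bibitem[Maehara \& NT(2019)]{maehara2019simple}
Takanori Maehara and Hoang NT. A simple proof of the universality of invariant/equivariant graph neural networks. arXiv:1910.03802, 2019.

\bibitem[Maron et~al.(2019a)]{maron2019provably}
Haggai Maron, Heli Ben-Hamu, Hadar Serviansky, and Yaron Lipman. Provably powerful graph networks. In \emph{NeurIPS}, 2019.

\bibitem[Maron et~al.(2019b)]{maron2019invariant}
Haggai Maron, Heli Ben-Hamu, Nadav Shamir, and Yaron Lipman. Invariant and equivariant graph networks. In \emph{ICLR}, 2019.

\bibitem[Maron et~al.(2019c)]{maron2019universality}
Haggai Maron, Ethan Fetaya, Nimrod Segol, and Yaron Lipman. On the universality of invariant networks. In \emph{ICML}, 2019.

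\bibitem[N\'ydl(1992)]{nydl1992finite}
V\'aclav N\'ydl. Finite undirected graphs which are not reconstructible from their large cardinality subgraphs. \emph{Discrete Mathematics}, 108, 1992.

\bibitem[Raz(1998)]{raz1998parallel}
Ran Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27, 1998.

\bibitem[Shervashidze et~al.(2009)]{shervashidze2009efficient}
Nino Shervashidze, S.~V.~N. Vishwanathan, Tobias Petri, Kurt Mehlhorn, and Karsten Borgwardt. Efficient graphlet kernels for large graph comparison. In \emph{AISTATS}, 2009.

\bibitem[Zhandry(2012)]{zhandry2012construct}
Mark Zhandry. How to construct quantum random functions. In \emph{FOCS}, 2012.

\end{thebibliography}
\end{document}
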